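# Convergence Rates of AoI Scheduling in Mobile Edge Computing: An Arithmetic Lower Bound and the Nested Index Policy on Identical Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang *et al.* proposed a nested index policy for minimizing *Age-of-Information* (AoI) in *Mobile Edge Computing* (MEC), and argued under a global attractor assumption that its cost converges to the fluid bound. We ask how fast this convergence can be. We take the simplest instance of their non-preemptive model: $N$ identical users, $M$ identical servers, tasks that may be dropped, and geometric computing times with completion probability $p\in(1/\sqrt2,1)$. The ratio $M/N$ ranges over a compact interval, inside a window depending on $p$, on which the fluid bound is not affine. The answer depends on the continued fraction of $p$. The worst-case gap between the optimal AoI and the fluid bound is $\Theta(N^{-1/2})$ exactly when $p$ is rational. It is $\Theta(1/(\sqrt N\log N))$ exactly when $p$ is badly approximable, and it is never of smaller order. The nested index policy attains both rates without an attractor assumption. At almost every fixed ratio in the window the gap is exponentially small, yet some instances have no convergence exponent at all.

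**Index Terms**—mobile edge computing, age of information, index policy, lower bound, Diophantine approximation

## I. Introduction

### A. Motivation

A user of an MEC system is described by the age of its latest result and the age of the task being computed. Yang *et al.* [1] capture both in a two-layer *Markov Decision Process* (MDP) and schedule users by a nested index. Their performance guarantee [1, Lemma 4] is convergence to the fluid bound as the system grows. It assumes a global attractor and gives no rate.

**Question 1.** *What is the fastest convergence that any scheduling policy can guarantee?*

The theory of finite-state *Restless Multi-Arm Bandits* (RMABs) suggests an answer. Demand for servers fluctuates by about $\sqrt N$. If many users are indifferent to being served, they may absorb the fluctuation for free. Otherwise about $\sqrt N$ users take an action of constant regret, which costs $N^{-1/2}$ per user.

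This reasoning needs the index values to be well separated. With two unbounded state variables, they may not be.

**Question 2.** *Does the second layer change the possible convergence rates?*

### B. Solution Approach

We answer both questions for identical users and servers, geometric computing times with $1/\sqrt2<p<1$, and the non-preemptive mode with dropping. The load $M/N$ lies in a nonempty window $\mathcal I_p$, which contains $[0.86,0.98]$ when $p=3/4$.

- *Index Structure:* In the relevant price range, the index of a running task is determined by $D-(1-p)\Delta$, up to an exponentially small term. Here $\Delta$ is the current age and $D$ is the age at task generation. For irrational $p$, the index values are dense in that range.
- *Lower Bound:* For every such $p$, there is a fixed load at which every policy has gap $\Omega(1/(\sqrt N\log N))$.
- *Achievability:* For rational and for badly approximable $p$, the nested index policy has the optimal worst-case order on each compact subinterval of $\mathcal I_p$ where the fluid bound is not affine. For every irrational $p$ its gap there is uniformly $o(N^{-1/2})$.
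- *Instances Without an Exponent:* For a dense set of $p$ and a suitable fixed load, the optimal gap follows no power law.

## II. Related Work

### A. Age-of-Information

Maatouk *et al.* [2] and Kriouile *et al.* [3] studied asymptotic optimality of Whittle's policy when the age is the only state variable. Banerjee and Ulukus [4] and Li *et al.* [5] studied when a single source should discard a stale update. We examine how this decision absorbs random demand in a large system.

### B. Restless Multi-Arm Bandit

The relaxation and the index are due to Whittle [6]. Weber and Weiss [7] and Verloop [8] proved asymptotic optimality under attractor assumptions. Gast *et al.* [9] obtained exponential convergence at nonsingular budgets and showed that a singular budget can give order $N^{-1/2}$.

Hong *et al.* obtained $O(N^{-1/2})$ under a synchronization assumption [10]. They also proved exponential rates under nondegeneracy and local stability, and an $\Omega(N^{-1/2})$ bound for a class of unstable instances [11]. Recent work obtains $O(1/N)$ gaps for classes of weakly coupled MDPs [12] and treats degenerate finite-horizon problems [13]. This theory concerns finite state spaces. To our knowledge, neither the rate $1/(\sqrt N\log N)$ nor its dependence on the continued fraction of a transition probability appears in it.

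We borrow two ideas. Pairing real users with independent virtual users comes from [10], although we use the pairs only in the analysis. That regret depends on how mass accumulates near a decision threshold is known from the multisecretary problem [14].

### C. Mobile Edge Computing

The nested index was introduced in [15], building on the partial index of Zou *et al.* [16], and developed for both scheduling modes in [1]. We use the model and the index definition of [1], but none of its structural results.

## III. System Model

### A. System Overview

There are $N$ users and $M<N$ identical servers. A user's state is $s=(a,k)$ with integers $0\le k<a$, where $a$ is its AoI and $k$ is the number of slots already spent on its current task. Layer 1 consists of the states with $k=0$, and Layer 2 of those with $k\ge1$. In the notation of [1], $\Delta=a$ and $D=a-k$. All users start at $(1,0)$.

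At most $M$ users are served in each slot. With $q=1-p$, the transitions are

$$
(a,k)\to\begin{cases}(a+1,0)&\text{if not served},\\ (k+1,0)&\text{if served, with probability }p,\\ (a+1,k+1)&\text{if served, with probability }q.\end{cases}
$$

A running task either stays on its server or is dropped. This is the non-preemptive MDP of [1, Sec. V-C and App. B], with a shortest computing time of one slot. The option to drop is essential to our results.

We give each user an independent coin with success probability $p$ in every slot, tossed after the decision and ignored if the user is not served. Throughout,

$$1/\sqrt2<p<1,\qquad \bar\nu=1-q/p.$$

### B. Problem Formulation

Let $V^\pi(N,M)$ be the limit superior of the expected time-average AoI per user under a causal, possibly randomized policy $\pi$. Let $\gamma(\nu)$ be the optimal average cost of one user who pays its age in every slot and a price $\nu$ in every served slot. The function $\gamma$ is concave, with slopes in $[0,1]$. The fluid bound and the gap are

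$$V^*(\rho)=\sup_{\nu\ge0}\{\gamma(\nu)-\nu\rho\},\qquad G^\pi(N,M)=V^\pi(N,M)-V^*(M/N).$$

We write $G^*=\inf_\pi G^\pi$. The *load window* is

$$\mathcal I_p=\big(\gamma'(\bar\nu-),\ \gamma'(0+)\big).$$

Positive constants $c,C$ may change from line to line. They may depend on $p$ and on the fixed load or compact interval under discussion, but never on $N$.

## IV. Analysis Framework for the Convergence Rate

### A. The Bellman Equation

The single-user Bellman equation is

$$\gamma(\nu)+h(a,k)=a+\min\{h(a+1,0),\ \nu+ph(k+1,0)+qh(a+1,k+1)\}.\tag{1}$$

Let $A_\nu(a,k)$ be the first entry of the minimum minus the second, that is, the advantage of being served. Define

$$\phi(\nu)=\nu+q\,(1+1/p-\gamma(\nu)).$$

Its slopes lie in $[p,1]$.

**Lemma 1 (Advantage of Service).** *For $0\le\nu\le\bar\nu$, equation (1) has a solution with $|h(a,k)|\le Ca$ that is Lipschitz in $\nu$ uniformly over states. It has the following properties.*

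1. *$A_\nu(a,0)\ge\bar\nu-\nu$.*
2. *On Layer 2, $A_\nu$ has the same sign as $B_\nu$ and $|A_\nu|\ge|B_\nu|$, where*
$$B_\nu(a,k)=pa-k-\phi(\nu)+\delta_\nu(a,k),\qquad cq^{pk/q}\le\delta_\nu(a,k)\le Cq^{pk/q}.\tag{2}$$
3. *$B_\nu(a+1,k+1)\le B_\nu(a,k)-q\bar\nu$.*
4. *$B_\nu(s)$ is uniformly Lipschitz in $\nu$ and decreases at rate at least $2-p^{-2}>0$.*

The proof is in Appendix A.

### B. Regret at a Fixed Price

Call a user *misserved* if it is served with $A_\nu<0$ or unserved with $A_\nu>0$. Put

$$R_t=\sum_{i\text{ misserved}}|A_\nu(s_i(t))|+\nu\cdot\#\{\text{idle servers in slot }t\}.$$

Summing (1) over users and slots gives, for every policy of finite cost,

$$V^\pi(N,M)-\Big(\gamma(\nu)-\nu\frac MN\Big)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E R_t.\tag{3}$$

The boundary term vanishes because ages grow by at most one per slot. Indeed $a(T)^2/2\le\sum_{t\le T}a(t)$, so $\mathbb E a(T)=O(\sqrt T)$.

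## V. Index-Based Policy

### A. The Nested Index

We treat the identical servers as one server type. The nested index of [1] then reduces to Whittle's index, and its matching step reduces to sorting.

**Definition 1 (Nested Index Policy).** Let $I(s)=\inf\{\nu\ge0:A_\nu(s)<0\}$. The policy $\mathrm{NI}$ serves the $M$ users of largest index, breaking ties in favor of the larger of fresh, independent, uniform marks in $[0,1]$.

Only index values below $\bar\nu$ matter. Our results hold however the remaining states are assigned values of at least $\bar\nu$.

Let $Q(n)$ be the largest denominator, not exceeding $n$, of a continued-fraction convergent of $p$. For rational $p$ it is eventually constant, and otherwise it tends to infinity. The number $p$ is *badly approximable* if $Q(n)\ge cn$ for all $n\ge1$. Equivalently, $p$ is irrational with bounded partial quotients [17].

**Proposition 1 (Index Values).** *For $0<\nu<\bar\nu$, $A_\nu(s)$ has the sign of $I(s)-\nu$. If $0<I(s)<\bar\nu$, then*

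$$\phi(I(s))=D-q\Delta+\delta_{I(s)}(s).\tag{4}$$

*There are infinitely many index values in $(0,\bar\nu)$. If $p$ is irrational, then for large $n$, uniformly over $\nu$ in a compact subset of $(0,\bar\nu)$, each of the intervals*

$$[\nu-C/Q(n),\ \nu)\qquad\text{and}\qquad(\nu,\ \nu+C/Q(n)]$$

*contains the index of a Layer-2 state with age in $(n,2n]$.*

The proof is in Appendix B. By Lemma 1, a task's index in this range falls as it keeps failing, and dropping it eventually becomes strictly optimal. The closed form in [1, Prop. 2], which increases with $\Delta$ and omits $D$, is therefore not the exact index of this instance.

### B. Fluid Limit Model

For $0<\nu<\bar\nu$ and $0\le\theta\le1$, let $\pi_{\nu,\theta}$ be the single-user rule that serves if $I(s)>\nu$, or if $I(s)=\nu$ and the mark exceeds $1-\theta$. It is optimal at price $\nu$. Let $\mu_{\nu,\theta}$ be its stationary law of state and mark, and let $\rho(\nu,\theta)$ be its probability of service.

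**Lemma 2 (Threshold Rules).**

1. *$|\rho(\nu,\theta)-\rho(\nu',\theta')|\le C\,\mu_{\nu,\theta}(\text{the two rules disagree})$.*
2. *Each Layer-2 state with $B_\nu(a,k)>-q\bar\nu$ has $\mu_{\nu,\theta}(a,k)\ge\exp(-Ca)$.*
3. *Every $\rho\in\mathcal I_p$ equals some $\rho(\nu,\theta)$, and then $V^*(\rho)=\gamma(\nu)-\nu\rho$. The window $\mathcal I_p$ is nonempty, and $V^*$ is not affine on it.*

The proof is in Appendix C.

### C. Bounds on the Gap

Fix a compact interval $J\subset\mathcal I_p$. In the next two lemmas, $\rho=\rho(\nu,\theta)\in J$, $|M-\rho N|\le1$, and $N$ is large. The constants are uniform over these choices.

**Lemma 3 (Lower Bound for Every Policy).** *There is a constant $C_0$ with the following property. If $0<\eta\le1$ and $|B_\nu(s)|\ge\eta$ for all Layer-2 states of age at most $C_0\log N$, then*

$$G^*(N,M)\ge c\eta/\sqrt N-1/N.$$

**Lemma 4 (Upper Bound for the Nested Index).** *Let $0<\nu_-\le\nu\le\nu_+<\bar\nu$, and put*

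$$m=\min\{\mu_{\nu,\theta}(\text{unserved},\,I\ge\nu_-),\ \mu_{\nu,\theta}(\text{served},\,I\le\nu_+)\}.$$

*Then*

$$G^{\mathrm{NI}}(N,M)\le C(\nu_+-\nu_-)/\sqrt N+C\exp(-cNm^2).$$

*Moreover, $G^{\mathrm{NI}}(N,M)\le C/\sqrt N$.*

The proofs are in Appendices D and E. Only states of age $O(\log N)$ hold enough users to absorb a fluctuation of size $\sqrt N$. The cost of absorbing it is set by the spacing of their indices. By (4), that spacing is governed by the first $O(\log N)$ multiples of $p$ modulo one.

### D. Convergence Rates

Let $G^*_N(J)$ and $G^{\mathrm{NI}}_N(J)$ be the maxima of the respective gaps over $M$ with $M/N\in J$.

**Theorem 1 (Worst Case over Loads).** *Let $1/\sqrt2<p<1$, and let $J\subset\mathcal I_p$ be a compact interval on which $V^*$ is not affine. For all large $N$,*

$$\frac{c}{\sqrt N\,Q(C\log N)}\ \le\ G^*_N(J)\ \le\ G^{\mathrm{NI}}_N(J)\ \le\ \frac{C}{\sqrt N\,Q(c\log N)}.$$

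**Corollary 1.** *Under these assumptions, each of $G^*_N(J)$ and $G^{\mathrm{NI}}_N(J)$ is*

- *$\Theta(N^{-1/2})$ if $p$ is rational, and $o(N^{-1/2})$ otherwise;*
- *$\Omega(1/(\sqrt N\log N))$ in every case;*
- *$\Theta(1/(\sqrt N\log N))$ if and only if $p$ is badly approximable.*

**Theorem 2 (Fixed Loads).** *Let $p$ and $J$ be as in Theorem 1, and take $M=\lfloor\rho N\rfloor$.*

1. *For almost every $\rho\in J$, $G^{\mathrm{NI}}\le C\exp(-cN)$ for all large $N$.*
2. *For some $\rho$ in the interior of $J$, $G^*\ge c/(\sqrt N\log N)$ for all large $N$. If $p$ is rational, one can take $G^*\ge c/\sqrt N$.*
3. *Suppose that $0<P-Qp<\exp(-Q)$ for infinitely many coprime positive integers $P,Q$, as holds for a dense $G_\delta$ set of $p$. Then there are $\rho\in J$ and $\beta>0$ such that each of*
$$G^*\ge\frac{c}{\sqrt N\log^3N}\qquad\text{and}\qquad G^*\le G^{\mathrm{NI}}\le N^{-1/2-\beta}$$
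*holds for infinitely many $N$. In particular, no $\alpha$ satisfies $G^*=N^{-\alpha+o(1)}$.*

The proofs are in Appendices F and G. The upper bound in Theorem 1 covers the proportional scaling $(rN,rM)$ of [1]. The special loads in Theorem 2 may be irrational, which is why we round $\rho N$.

## VI. Case Study

Take $p=3/4$, so that $\bar\nu=2/3$. The age is at least the time since the last successful coin, so $\gamma\ge1/p$. Together with (6) in Appendix A, this gives $\nu\le\phi(\nu)\le\nu+1/4$.

Near $\nu=0$, formula (2) allows every task at least three attempts. There is then at most $q^3/(1+q+q^2)=1/84$ of a drop per served slot, so the load is at least $84/85$.

At $\nu=2/3$ we have $B_\nu(3,1)>0$, and (7) and (8) give $\delta_\nu(2,1)\le1/16$. Hence $B_\nu(2,1)<0$ near this price, and tasks started at age one get one attempt. These are three quarters of all tasks. Per task there are at least $3/16$ drops and at most $13/12$ served slots, so the load is at most $52/61$.

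Thus $\mathcal I_{3/4}\supset(52/61,\,84/85)$, and Theorem 1 gives the rate $N^{-1/2}$. For the nearby value $p=\sqrt3-1$, which is badly approximable, it gives $1/(\sqrt N\log N)$. Since $Q(c\log N)$ grows slowly, this distinction concerns the limits of asymptotic guarantees rather than systems of moderate size.

## VII. Conclusion

Even with identical users and servers, the convergence guarantee of [1] cannot be improved beyond $1/(\sqrt N\log N)$ uniformly in the load, whatever policy is used. In the regime studied here, the nested index policy reaches this order exactly when $p$ is badly approximable. We have not determined the rates outside $\mathcal I_p$, for $p\le1/\sqrt2$, for longer minimum computing times, for heterogeneous servers, or in the preemptive mode.

## Appendix A: Proof of Lemma 1

*Construction.* Call a single-user policy *prompt* if it serves in every Layer-1 state. After a successful coin the user is in Layer 1, whether or not it was served. Under a prompt policy, two consecutive successes therefore lead to $(1,0)$. So the first time $\tau\ge1$ at which the state is $(1,0)$ satisfies

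$$\Pr(\tau>2j)\le(1-p^2)^j,\tag{5}$$

uniformly over prompt policies and initial states. With $u_t$ the indicator of service, define

$$h(s)=\inf_{\text{prompt}}\mathbb E_s\sum_{t<\tau}(a_t+\nu u_t-g),$$

where $g=g(\nu)$ is the unique number for which $h(1,0)=0$. Equivalently, $g$ is the least ratio of expected cost to expected length of an excursion from $(1,0)$. It is concave in $\nu$, with slopes in $[0,1]$.

By (5), $|h(a,k)|\le Ca$, and $h$ is uniformly Lipschitz in $\nu$. The pair $(g,h)$ satisfies (1) with service forced on Layer 1, and any rule attaining the minimum is optimal. The prompt policy that never drops has average age $(1+q)/p$, so

$$g\le\nu+(1+q)/p.\tag{6}$$

*Layer 1.* Regard a policy started at $(a,0)$ as a causal function of the coins. Neither promptness nor $\tau$ depends on $a$. The cost is affine in $a$, with slope equal to the expected number of slots through the first delivery. This slope is $1/p$ plus the expected number of drops before that delivery. Each drop follows a failed attempt, so the latter number is at most $q/p$.

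Hence $h(\cdot,0)$ is concave, and

$$\epsilon(a)=h(a+1,0)-h(a,0)-1/p$$

is nonincreasing with values in $[0,q/p]$. Let $d(a)$ be the expected number of drops before the first delivery under an optimal policy from $(a,0)$. Using that policy from the neighboring ages gives $d(a+1)\le\epsilon(a)\le d(a)$.

By (6),

$$A_\nu(a,0)=a-g+1/p+\epsilon(a)\ge\bar\nu-\nu\ge0.$$

So $(g,h)$ solves (1) without the restriction. Telescoping as in (3) shows that $g=\gamma(\nu)$. This proves part 1.

*Layer 2.* Define

$$B_\nu(a,k)=h(a+1,0)-ph(k+1,0)-qh(a+2,0)-\nu-q(a+1-g).$$

Substituting (1) at $(a+1,k+1)$ gives

$$A_\nu(a,k)=B_\nu(a,k)+q\,A_\nu(a+1,k+1)^+.$$

Expanding the differences of $h$ gives the identity in (2), with

$$\delta_\nu(a,k)=p\sum_{j=k+1}^{a}\epsilon(j)-q\,\epsilon(a+1).\tag{7}$$

Since $\epsilon$ is nonincreasing and lies in $[0,q/p]$,

$$B_\nu(a+1,k+1)-B_\nu(a,k)=-q+p[\epsilon(a+1)-\epsilon(k+1)]+q[\epsilon(a+1)-\epsilon(a+2)]\le-q\bar\nu.$$

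This is part 3.

If $B_\nu(a,k)>0$, then $A_\nu(a,k)\ge B_\nu(a,k)$. Otherwise $B_\nu\le0$ at all later states of the diagonal, so

$$A_\nu(a+1,k+1)^+\le q^jA_\nu(a+1+j,k+1+j)^+\to0.$$

In that case $A_\nu(a,k)=B_\nu(a,k)$.

*Size of $\delta_\nu$.* By (7),

$$(p-q)\,\epsilon(k+1)\le\delta_\nu(a,k)\le\sum_{j>k}\epsilon(j).$$

Let $n(D)$ be the least $k\ge1$ with $B_\nu(D+k,k)\le0$. It is optimal to give a task started at age $D$ up to $n(D)$ attempts. For this policy,

$$q^{n(D+1)}\le d(D+1)\le\epsilon(D)\le d(D)\le q^{n(D)}/p.\tag{8}$$

We have $B_\nu(D+k,k)=pD-qk-\phi(\nu)+\delta_\nu$. As $\delta_\nu\ge0$, it follows that $n(D)\ge pD/q-C$. Then (8) gives the upper bound on $\delta_\nu$ in (2). In particular $\delta_\nu$ is bounded, so $n(D)\le pD/q+C$. Now (8) gives the lower bound, which completes part 2.

*Dependence on the price.* For almost every $\nu$, the functions $g$ and all $h(s)$ are differentiable. Put $\rho=g'(\nu)$. Keeping the policy optimal at $\nu$ fixed gives an upper bound on $h(s)$ that is tight at $\nu$, so

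$$\partial_\nu h(s)=\mathbb E_s\sum_{t<\tau}(u_t-\rho).$$

Taking $s=(1,0)$ shows that $\rho$ is that policy's service frequency. Every unserved slot follows a failed attempt, so $1-\rho\le q\rho\le q$.

From a Layer-1 state, $\partial_\nu h=(1-\rho)(1+X)-\rho Y$. Here $X$ is the expected number of served slots after the first, and $Y$ is the expected number of drops, both before $\tau$. Each new task ends the excursion in its first slot with probability $p$, so $Y\le q/p$. The mean wait for two consecutive successes is $(1+p)/p^2$, so $X\le q(1+p)/p^2$.

The values $\partial_\nu h(a,0)$ therefore lie in an interval of length at most $q/p+q^2(1+p)/p^2$. Consequently,

$$\partial_\nu B_\nu\le-1+q+\frac qp+\frac{q^2(1+p)}{p^2}=-(2-p^{-2}).$$

The uniform Lipschitz bound on $B_\nu$ follows from its definition. ∎

## Appendix B: Proof of Proposition 1

The sign statement follows from parts 1, 2 and 4 of Lemma 1. Equation (4) restates $B_{I(s)}(s)=0$, because $pa-k=D-q\Delta$.

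Let $p$ be irrational, and let $P/Q$ be the convergent with $Q=Q(n)$. The next denominator exceeds $n$, so [17]

$$|p-P/Q|\le1/(nQ)\le1/Q^2.\tag{9}$$

The multiples $pa$ for $Q$ consecutive integers $a$ thus lie, modulo one, within $1/Q$ of the $Q$ distinct points of a shifted grid of spacing $1/Q$. They meet every closed arc of length $3/Q$.

We can therefore choose two integer pairs $(a,k)$, with $a\in(n,2n]$, for which $pa-k-\phi(\nu)$ lies in $[0,3/Q]$ and in $[-4/Q,-1/Q]$, respectively. For large $n$ both are Layer-2 states with $0<\delta_\nu<1/n\le1/Q$. Their values of $B_\nu$ lie in $(0,4/Q]$ and $[-4/Q,0)$. Since $Q\to\infty$, part 4 of Lemma 1 places their indices as claimed.

Now let $p$ be rational. Its denominator $Q$ is at least 4, while $\phi$ increases by at least $p\bar\nu=2p-1>1/4$ on $[0,\bar\nu]$. So $\phi(\nu_0)\in\mathbb Z/Q$ for some $\nu_0\in(0,\bar\nu)$. Infinitely many states satisfy $pa-k=\phi(\nu_0)$. Along them $B_{\nu_0}=\delta_{\nu_0}$ is positive and tends to zero. Their indices converge to $\nu_0$ strictly from above. ∎

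## Appendix C: Proof of Lemma 2

*Part 1.* Write $\rho'=\rho(\nu',\theta')$, and let $f(s)=\mathbb E_s\sum_{t<\tau}(u_t-\rho')$ under the second rule. By (5), $f$ is bounded. It solves that rule's Poisson equation

$$\mathbb E[u_0+f(s_1)\mid s_0=s]-f(s)=\rho'.$$

Under the first rule, the same expression has stationary mean $\rho(\nu,\theta)$. At each state, the two expressions differ by at most $C$ times the probability of disagreement. Averaging proves the claim.

*Part 2.* By (5), $\mu_{\nu,\theta}(1,0)\ge c$. It suffices to reach $(a,k)$ within one excursion with probability at least $\exp(-Ca)$. Put $D=a-k$.

If $D>1$, let the coins fail repeatedly. Whatever the marks, tasks then start at ages $1=D_0<D_1<\cdots$, where $D_{j+1}\le D_j+n(D_j)+2\le CD_j$. The first $D_j$ with $n(D_j)\ge D$ is at most $CD$. From there, $D-1$ failures and one success lead to $(D,0)$. If $D=1$, the user is already in that state.

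Another $k$ failures lead to $(a,k)$, because all earlier Layer-2 states on this diagonal have $B_\nu>0$ by part 3 of Lemma 1. In total we have prescribed at most $Ca$ coins.

*Part 3.* The rule $\pi_{\nu,\theta}$ is optimal at price $\nu$, so $\rho=\rho(\nu,\theta)$ is a supergradient of $\gamma$ at $\nu$. This gives $V^*(\rho)=\gamma(\nu)-\nu\rho$. Letting $\nu'$ tend to $\nu$ from either side in part 1 yields

$$\rho(\nu,0)=\gamma'(\nu+),\qquad\rho(\nu,1)=\gamma'(\nu-).$$

Part 1 also gives continuity in $\theta$. Hence every load in $\mathcal I_p$ is attained.

Suppose that $I(s)=\nu\in(0,\bar\nu)$. At a slightly larger price $\nu'$, the rule $\pi_{\nu,1}$ misserves $s$, so

$$\gamma(\nu)+(\nu'-\nu)\rho(\nu,1)-\gamma(\nu')\ge c\,\mu_{\nu,1}(s)(\nu'-\nu).$$

By part 2, $\gamma$ has a kink at $\nu$. So $V^*$ has an affine piece of slope $-\nu$ inside $\mathcal I_p$. Proposition 1 supplies infinitely many such slopes. ∎

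For the remaining appendices, fix $0<\nu_1<\nu_2<\bar\nu$ with $\gamma'(\nu_1+)>\max J$ and $\gamma'(\nu_2-)<\min J$. The prices of all loads in $J$ lie in $[\nu_1,\nu_2]$. The slopes of $V^*$ on $\mathcal I_p$ lie in $[-1,0]$. Hence, in the setting of Lemmas 3 and 4,

$$0\le V^*(M/N)-(\gamma(\nu)-\nu M/N)\le1/N.\tag{10}$$

## Appendix D: Proof of Lemma 3

Fix a policy of finite cost and write $\langle X\rangle=T^{-1}\sum_{t<T}\mathbb EX_t$. Inequalities between these averages hold up to terms that vanish as $T\to\infty$. A user *deviates* if its action differs from the rule "serve exactly when $A_\nu>0$." Let $U_t$ be the number of deviating users plus the number of idle servers.

*Many deviations are necessary.* If $W_t$ users have $A_\nu>0$, then $|W_t-M|\le U_t$. Put $n=n(1)\le C$, and let $Y_t$ count the users served in state $(n,n-1)$. For such a user, success leads to $A_\nu>0$ and failure leads to $A_\nu\le0$.

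Given the past, the current actions and all other current coins, $W_{t+1}$ is a constant plus a $\mathrm{Bin}(Y_t,p)$ variable. Its expected distance from any fixed number is at least $c\sqrt{Y_t}\ge cY_t/\sqrt N$. Therefore

$$\langle U\rangle\ge c\langle Y\rangle/\sqrt N.$$

A user whose coins show two successes and then $n-1$ failures is next served in $(n,n-1)$, unless it deviates in one of these $n+2$ slots. Hence

$$\langle Y\rangle\ge Np^2q^{n-1}-(n+2)\langle U\rangle.$$

Together, the two inequalities give $\langle U\rangle\ge c\sqrt N$.

*Old users are rare or expensive.* Put $L=C_0\log N$. Let $O_t$ count the users of age above $L$, and let $Z_t$ count the unserved Layer-1 users.

For a given user, let $j<t$ be the last slot in which its coin and the preceding coin both succeeded. The user was in Layer 1 in slot $j$. If it was served, its age at $t$ is at most $t-j$.

So an old user either had no double success in the last $L$ slots, or was unserved in Layer 1 at some slot $j$ and had no double success afterwards. Later coins are independent of the decision in slot $j$. It follows that

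$$\mathbb EO_t\le CN\exp(-cL)+C\sum_{j<t}\exp(-c(t-j))\,\mathbb EZ_j.$$

For large $C_0$, this gives $\langle O\rangle\le1+C\langle Z\rangle$.

*Conclusion.* An idle server contributes at least $\nu_1$ to $R_t$. An unserved Layer-1 user contributes at least $\bar\nu-\nu_2$. Every other deviating user either contributes at least $\eta$ or is counted in $O_t$. Thus

$$c\sqrt N\le\langle U\rangle\le1+C\langle R\rangle/\eta.$$

Equations (3) and (10) complete the proof. ∎

## Appendix E: Proof of Lemma 4

*Coupling.* Give each real user a virtual twin that shares its coins and marks and follows $\pi_{\nu,\theta}$. Start the twins independently in stationarity, and allow any initial real state. The number $\hat M_t$ of served twins is $\mathrm{Bin}(N,\rho)$.

Split the pairs whose states differ into $\mathcal F_t$ and $\mathcal S_t$, according to whether their last coin failed or succeeded. At time zero, put all of them in $\mathcal F_0$. Both members of a pair in $\mathcal S_t$ are in Layer 1.

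We claim that all disagreements in action outside $\mathcal F_t$ have the same direction. There are two cases.

- Suppose $\mathrm{NI}$ serves every real user that $\pi_{\nu,\theta}$ would serve. This includes all of Layer 1. Outside $\mathcal F_t$, a disagreement then has the real user served and its twin unserved.
- Otherwise, since both rules use the same order, $\mathrm{NI}$ serves only users that $\pi_{\nu,\theta}$ would serve. All twins in $\mathcal S_t$ are served. Outside $\mathcal F_t$, a disagreement then has the twin served and the real user unserved.

The signed sum of all disagreements is $M-\hat M_t$. Let $\mathcal Y_t$ consist of $\mathcal F_t$ and all pairs whose actions differ. The claim gives

$$|\mathcal Y_t|\le2|\mathcal F_t|+|M-\hat M_t|.$$

A pair outside $\mathcal Y_t\cup\mathcal S_t$ keeps equal states. A pair in $\mathcal S_t\setminus\mathcal Y_t$ merges at $(1,0)$ if its coin succeeds. So $\mathcal F_{t+1}$ contains only pairs of $\mathcal Y_t\cup\mathcal S_t$ whose coin fails, and $\mathcal S_{t+1}$ contains only pairs of $\mathcal Y_t$ whose coin succeeds.

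For $j\ge1$, let $x_t$ and $y_t$ be the $L^j$ norms of $|\mathcal F_t|$ and $|\mathcal S_t|$. A centered binomial variable with at most $N$ trials has $L^j$ norm at most $C\sqrt{jN}$. Therefore

$$x_{t+1}\le2qx_t+qy_t+C\sqrt{jN},\qquad y_{t+1}\le2px_t+C\sqrt{jN}.$$

The coefficient matrix has spectral radius below one, because $2q+2pq=2(1-p^2)<1$. Let $K_t$ count the pairs that differ in state or action. For some $\lambda<1$,

$$\|K_t\|_j\le C\sqrt{jN}+CN\lambda^t.\tag{11}$$

*The index cutoff.* Call a slot *bad* if $\mathrm{NI}$ serves a user with $I<\nu_-$ or leaves unserved a user with $I>\nu_+$. In the first case, fewer than $M$ real users have $I\ge\nu_-$, while the corresponding virtual count has mean at least $(\rho+m)N$. In the second case, more than $M$ real users have $I>\nu_+$, while the virtual count has mean at most $(\rho-m)N$.

Each virtual count is binomial and differs from the real count by at most $K_t$. The moment bounds (11) and Markov's inequality, optimized over $j$, give

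$$\limsup_{t\to\infty}\Pr(t\text{ is bad})\le C\exp(-cNm^2).\tag{12}$$

Also, by part 1 of Lemma 2,

$$m\ge c\min\{\rho(\nu_-,1)-\rho,\ \rho-\rho(\nu_+,0)\}.\tag{13}$$

*Moments of the real ages.* Temporarily take $(\nu_-,\nu_+)=(\nu_1,\nu_2)$, so that $m\ge c$ by (13). By (11) with $j=1$, there is a constant $t_0\ge1$ such that, for large $N$ and from any initial state, slot $t_0$ is bad with probability at most $1/4$.

In a slot that is not bad, every Layer-1 user is served. Each user therefore has age one at time $t_0+1$ with probability at least $p^2-1/4\ge1/4$. The Markov property now gives $\sup_t\mathbb Ea_i(t)^2\le C$.

*Regret.* Return to the given $\nu_\pm$. No server is ever idle under $\mathrm{NI}$. In a slot that is not bad, a misserved user has index in $[\nu_-,\nu_+]$. Since $A_\nu$ is uniformly Lipschitz in $\nu$ and vanishes at the index, this user has $|A_\nu|\le C(\nu_+-\nu_-)$. Twins are never misserved, so there are at most $K_t$ such users.

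In a bad slot, $R_t\le C\sum_ia_i(t)$. By the Cauchy–Schwarz inequality,

$$\mathbb ER_t\le C(\nu_+-\nu_-)\,\mathbb EK_t+CN\sqrt{\Pr(t\text{ is bad})}.$$

Equations (3) and (10)–(12) prove the first bound. The choice $(\nu_1,\nu_2)$ proves the second. ∎

## Appendix F: Proof of Theorem 1 and Corollary 1

*Upper bound.* For rational $p$, use the second bound of Lemma 4. For irrational $p$, write $M/N=\rho(\nu,\theta)$ and let $\nu_\pm$ be the two indices given by Proposition 1. Then $\nu_+-\nu_-\le C/Q(n)$, and part 2 of Lemma 2 gives $m\ge\exp(-Cn)$ for large $n$.

Take $n=c\log N$, with $c$ small enough that $m\ge N^{-1/4}$. Lemma 4 gives

$$G^{\mathrm{NI}}\le\frac{C}{\sqrt N\,Q(n)}+C\exp(-c\sqrt N).$$

The last term is negligible because $Q(n)\le n$.

*Lower bound.* Since $V^*$ is not affine on $J$, it has different slopes at two interior points of $J$. Choose a closed interval $\mathcal P$ of positive length strictly between the corresponding prices. All loads $\rho(\nu,0)$ with $\nu\in\mathcal P$ lie between those two points.

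For rational $p$, the bound follows from part 2 of Theorem 2, proved independently below. Let $p$ be irrational, and put $L=C_0\log N$ and $Q=Q(16L)$. The slopes of $\phi$ lie in $[p,1]$. For large $Q$, the set of $\nu\in\mathcal P$ with

$$\operatorname{dist}(\phi(\nu),\mathbb Z/Q)\ge1/(4Q)$$

therefore has measure at least $c$.

For these prices and all $a\le L$, (9) gives $|pa-k-\phi(\nu)|\ge3/(16Q)$. If $k\ge C_1\log Q$ with $C_1$ large, then $\delta_\nu\le1/(16Q)$, so $|B_\nu|\ge1/(8Q)$. If $k<C_1\log Q$, then $B_\nu\ge1$ unless $a\le C\log Q$.

This leaves $O(\log^2Q)$ states. By part 4 of Lemma 1, each has $|B_\nu|<1/(8Q)$ only on a set of prices of measure $O(1/Q)$. The total excluded measure tends to zero. Some $\nu\in\mathcal P$ thus satisfies the hypothesis of Lemma 3 with $\eta=1/(8Q)$.

Apply that lemma with $M=\lfloor\rho(\nu,0)N\rfloor$, for which $M/N\in J$ when $N$ is large. The term $1/N$ is negligible because $Q\le16L$.

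*Corollary.* The first two statements follow because $Q(n)\le n$, and $Q(n)$ is bounded exactly when $p$ is rational. If $p$ is badly approximable, the two bounds of the theorem match. Conversely, a gap of order $1/(\sqrt N\log N)$ forces $Q(C\log N)\ge c\log N$ for all large $N$. By monotonicity, $Q(n)\ge c'n$ for all $n\ge1$. ∎

## Appendix G: Proof of Theorem 2

*Part 1.* The rules $\pi_{\nu,0}$ and $\pi_{\nu,1}$, as $\nu$ varies, have at most $L^2+1$ distinct restrictions to states of age at most $L$. By (5), ages above $L$ have stationary probability at most $C\exp(-cL)$. By part 1 of Lemma 2, the loads of these rules are covered by $L^2+1$ intervals of length $C\exp(-cL)$. Letting $L\to\infty$ shows that they form a null set.

Every other load satisfies $\rho(\nu,0)<\rho<\rho(\nu,1)$ for some $\nu$. Apply Lemma 4 with $\nu_-=\nu_+=\nu$, noting that $m>0$ by (13).

*Part 2.* Tseng [18] proved that, for every real $p$, the set of $x$ with

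$$\inf_{a\ge1}a\operatorname{dist}(pa-x,\mathbb Z)>0$$

is winning in Schmidt's game. A winning set remains dense after countably many points are removed [19].

With $\mathcal P$ as in Appendix F, we can therefore choose $\nu\in\mathcal P$ that is not an index value and satisfies $|pa-k-\phi(\nu)|\ge c/a$ for all states. For rational $p$ with denominator $Q$, instead choose a non-index value with $\phi(\nu)\notin\mathbb Z/Q$. This gives $|pa-k-\phi(\nu)|\ge c$.

For large $a$, either $k<pa/2$ and $B_\nu\ge1$, or $k\ge pa/2$ and $\delta_\nu\le C\exp(-ca)$. The finitely many remaining states have $B_\nu\ne0$. So $|B_\nu|\ge c/a$ throughout Layer 2, and $|B_\nu|\ge c$ in the rational case. Apply Lemma 3 with $\rho=\rho(\nu,0)$.

*Part 3.* We construct two sequences of open dense subsets of the interior of $\mathcal P$.

Take a large pair $P,Q$ from the hypothesis. Since $|p-P/Q|<1/(2Q^2)$, the fraction $P/Q$ is a convergent [17]. By Proposition 1, every point of $\mathcal P$ is within $C/Q$ of the index $\sigma$ of some state $(a,k)$ with $Q<a\le2Q$. By (2), $k=pa+O(1)$ and

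$$B_\sigma(a+Q,k+P)=(Qp-P)+\delta_\sigma(a+Q,k+P)-\delta_\sigma(a,k).$$

The two-sided bound on $\delta_\sigma$ shows that this is negative and has modulus at most $C\exp(-cQ)$. The two states therefore have distinct indices, at distance at most $C\exp(-cQ)$.

Let $\mathcal O_j$ be the set of prices lying strictly between two such indices for some $Q\ge j$. It is open and dense.

Let $\mathcal O'_j$ be the set of prices such that, for some $N\ge j$, all Layer-2 states of age at most $C_0\log N$ have $|B_\nu|>1/\log^3N$. It is open. For a given $N$, the excluded prices have measure $O(1/\log N)$ by part 4 of Lemma 1, so it is also dense.

By Baire's theorem, some $\nu$ belongs to all these sets. Put $\rho=\rho(\nu,0)$. Membership in every $\mathcal O'_j$, with Lemma 3, gives the lower bound for infinitely many $N$.

Membership in every $\mathcal O_j$ gives, for arbitrarily large $Q$, two states of age at most $3Q$ whose indices satisfy

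$$\nu_-<\nu<\nu_+,\qquad\nu_+-\nu_-\le C\exp(-cQ).$$

Part 2 of Lemma 2 gives $m\ge\exp(-C_2Q)$ for a constant $C_2$. Take $N=\lceil\exp(4C_2Q)\rceil$, so that $m\ge N^{-1/4}$. For large $Q$, Lemma 4 gives $G^{\mathrm{NI}}\le N^{-1/2-\beta}$, with $\beta>0$ independent of $Q$. ∎
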